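\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Fixed-Rank Orthogonalization for Matrix Optimization\\ with Optimal Complexity under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizer Muon moves along the matrix sign of an $m\times n$ momentum matrix. The low-rank Muon of He, Deng and Lu replaces this sign by a cheap sketch, but their complexity theorem requires the sketching error to vanish, which can force the sketch to have full rank $\varrho=\min\{m,n\}$. We remove this requirement. We insert a deflation step between sketches and prove that $\lceil\varrho/r\rceil$ Gaussian sketches of any fixed rank $r$ capture, in expectation, a constant fraction of the nuclear norm of every matrix. The resulting method uses one stochastic gradient, one rank-$r$ update and $\cO(mnr)$ operations per iteration. For an objective that is $L$-smooth in the spectral norm, with initial gap $\Delta$ and noise whose $\alpha$th Frobenius moment is at most $\sigma^\alpha$, it finds an $\epsilon$-stationary point in the nuclear norm within
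\[
\cO\Big(\frac{L\Delta}{\epsilon^2}\Big[\frac{\varrho}{r}+\Big(\frac{\sqrt\varrho\,\sigma}{\epsilon}\Big)^{\frac{\alpha}{\alpha-1}}\Big]\Big)
\]
iterations. Thus, once $\epsilon\le\sigma$, rank one has the same order of complexity as full rank. We prove a matching lower bound for all randomized first-order methods with rank-$r$ updates. It holds for every aspect ratio, provided that $mn$ exceeds $L\Delta/\epsilon^2$ by a logarithmic factor.
\end{abstract}

\section{Introduction}

Most parameters of a neural network are arranged in matrices, and several recent optimizers use this structure. They address the problem
\begin{equation}\label{prob}
\min_{X\in\R^{m\times n}} f(X).
\end{equation}
The best known of them is Muon \cite{jordan}, which averages stochastic gradients into a momentum matrix $M^k$ and sets $X^{k+1}=X^k-\eta\msgn(M^k)$. Here $\msgn(M)=UV^T$ for a reduced SVD $M=U\Sigma V^T$. This is a steepest descent direction for the spectral norm \cite{bernstein,carlson}, so stationarity is naturally measured in the nuclear norm.

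The complexity of Muon is now well understood \cite{hubler,shen,tao,zhanglin}. Write $\varrho=\min\{m,n\}$, and suppose that the noise has a bounded moment of order $\alpha\in(1,2]$ in the nuclear norm. H\"ubler, Pethick and Sra \cite{hubler} and Zhang and Lin \cite{zhanglin} showed that Muon needs $\cO(\varrho\,\epsilon^{-(3\alpha-2)/(\alpha-1)})$ stochastic gradients, and that this is optimal in high dimension. Each step, however, orthogonalizes a full matrix, at a cost of order $mn\varrho$.

To reduce this cost, He, Deng and Lu \cite{he} proposed low-rank Muon. It replaces $M^k$ by a projection $M_Q^k$ of rank at most $r_k$, obtained by Gaussian sketching \cite{halko}. Their main result \cite[Theorem 4]{he} is an iteration complexity of $\widetilde\cO(\epsilon^{-(3\alpha-2)/(\alpha-1)})$, provided that every $r_k$ is large enough to ensure
\begin{equation}\label{control}
\|M^k-M_Q^k\|_*\le (k+1)^{-(\alpha-1)/(3\alpha-2)}.
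\end{equation}
This asks the singular values of $M^k$ beyond the $r_k$th to have a vanishing sum. Nothing in the assumptions prevents $r_k=\varrho$, in which case the saving is lost.

Later analyses allow a fixed rank, but pay for it in the leading term. Choudhury et al.\ \cite{choudhury} drop \eqref{control} and bound the Frobenius norm of the gradient. Their bound is divided by an alignment constant, for which they establish the value $\varrho^{-3/2}$. Zhang and Lin \cite[Theorem 3.2]{zhanglin} allow directions $O$ with $\|O\|\le1$ and $\langle M,O\rangle\ge(1-\delta)\|M\|_*$, and their complexity has the factor $(1-\delta)^{-(3\alpha-2)/(\alpha-1)}$. A rank-$r$ direction can guarantee no more than $1-\delta=r/\varrho$, so this factor is at least $(\varrho/r)^4$. Dion \cite{dion} combines low-rank updates with error feedback. Its variant Orth-Dion \cite{orthdion} is analyzed in the Ky Fan $r$-norm, under a spectral gap and a small spectral tail. Subspace versions of Muon have also been designed to save memory \cite{dram}, and deflation has been used to help compute full-rank matrix signs \cite{sun}.

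We determine what a fixed rank costs. Our contributions are as follows.
\begin{itemize}[leftmargin=1.8em]
\item {\bf Deflated sketches.} After each sketch we remove the row space just used. We show that $\lceil\varrho/r\rceil$ such directions have a sum of spectral norm at most one, whose expected inner product with $M$ is at least $\|M\|_*/16$. No assumption is made on the spectrum (Theorem~\ref{thm:sweep}).
\item {\bf An upper bound for every fixed rank.} Low-rank Muon with deflation needs no condition such as \eqref{control}, and its complexity has no logarithmic factor. The ratio $\varrho/r$ is added to the noise term instead of multiplying it (Theorem~\ref{thm:upper}).
\item {\bf A matching lower bound.} The updates of any randomized first-order method must have total rank $\Omega(\varrho L\Delta/\epsilon^2)$, even with exact gradients. Together with a bound for the noise term, this shows that our method is optimal for every $r$ (Theorem~\ref{thm:lower}).
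\end{itemize}

Section~\ref{sec:not} fixes the notation and assumptions. Section~\ref{sec:main} describes the algorithms and states the three theorems, and Section~\ref{sec:pf} proves them. The paper is theoretical and reports no experiments.

\section{Notation and Assumptions}\label{sec:not}

Let $\varrho:=\min\{m,n\}$. The singular values of $M\in\R^{m\times n}$ are $s_1(M)\ge s_2(M)\ge\cdots$, with $s_i(M)=0$ for $i>\varrho$. We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{S_q}$ for the spectral, nuclear, Frobenius and Schatten-$q$ norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. We set $\msgn(0)=0$ and $t_+=\max\{t,0\}$. For an integer $k\ge1$, define
\[
\|M\|_{(k)}:=\sum_{i\le k}s_i(M),\qquad \Psi_k(M):=\sum_{i\le k}s_i(M)-\sum_{i>k}s_i(M).
\]
Thus $\Psi_k(M)=\|M\|_*$ whenever $k\ge\varrho$. A Gaussian matrix has independent standard normal entries. In complexity bounds, hidden constants depend only on $\alpha$.

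\begin{assumption}\label{asp:f}
The function $f$ is differentiable, and there are $\Delta,L>0$ such that
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2em]
\item the starting point $X^0$ satisfies $f(X^0)-\inf f\le\Delta$;
\item $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$ for all $X,Y\in\R^{m\times n}$.
\end{enumerate}
\end{assumption}

Part (b) gives
\begin{equation}\label{descent}
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|^2 .
\end{equation}
Minimizing the right side over $Y$ at $X=X^0$ shows that $\|\nabla f(X^0)\|_*\le\sqrt{2L\Delta}$.

\begin{assumption}\label{asp:noise}
There are $1<\alpha\le q\le2$ and $\sigma\ge0$ such that, for every $X$, the stochastic gradient satisfies
\[
\E[G(X;\xi)]=\nabla f(X),\qquad \E\big[\|G(X;\xi)-\nabla f(X)\|_{S_q}^\alpha\big]\le\sigma^\alpha .
\]
Each query uses a fresh sample $\xi$. We put $\bar\sigma:=\varrho^{1-1/q}\sigma$.
\end{assumption}

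With $q=2$, these are the assumptions of \cite{he}, and $\bar\sigma=\sqrt\varrho\,\sigma$. The case $q=\alpha$ follows from the nuclear-norm moment bound used in \cite{hubler,zhanglin}, and then $\bar\sigma^{\alpha/(\alpha-1)}=\varrho\,\sigma^{\alpha/(\alpha-1)}$. We use the solution concept of \cite{he}.

\begin{definition}
A random matrix $X$ is an $\epsilon$-stochastic nuclear norm stationary point ($\epsilon$-SNSP) of \eqref{prob} if $\E[\|\nabla f(X)\|_*]\le\epsilon$.
\end{definition}

\section{Matrix Optimization with Fixed-Rank Orthogonalization}\label{sec:main}

Section~\ref{ss:sweep} studies repeated sketching with deflation, and Section~\ref{ss:muon} builds a variant of Muon on it. Section~\ref{ss:lower} shows that this variant is optimal.

\subsection{Low-Rank Orthogonalization with Deflation}\label{ss:sweep}

Algorithm~\ref{alg:sketch} computes the same direction as \cite[Algorithm 1]{he}. It also returns a residual, from which the row space of that direction has been removed. With $O$ kept in factored form, one call costs $\cO(mnr)$ operations.

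\begin{algorithm}[ht]
\caption{Low-Rank Orthogonalization with Deflation}\label{alg:sketch}
\begin{algorithmic}[0]
\State \textbf{Input:} $R\in\R^{m\times n}$ and a rank $r\in\{1,\dots,\varrho\}$.
\State Draw a fresh Gaussian matrix $\Omega\in\R^{n\times r}$.
\State Compute a matrix $Q$ whose columns are an orthonormal basis of the range of $R\Omega$.
\State Set $O=Q\msgn(Q^TR)$, with $O=0$ if $R\Omega=0$, and set $R^+=R(I-O^TO)$.
\State \textbf{Output:} $(O,R^+)$.
\end{algorithmic}
\end{algorithm}

A single output $O$ cannot be aligned with a matrix of high rank. The next theorem, proved in Section~\ref{pf:sweep}, shows that the sum of successive outputs is.

\begin{theorem}\label{thm:sweep}
Let $R_0=M\ne0$, and let $(O_j,R_{j+1})$ be the output of Algorithm~\ref{alg:sketch} on $(R_j,r)$ for $j\ge0$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2em]
\item Each $O_j$ has rank at most $r$, and these ranks add up to at most $\varrho$. The sum of the $O_j$ over any finite set of indices has spectral norm at most one.
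\item For every integer $N\ge1$,
\begin{equation}\label{align}
\E\Big[\Big\langle M,\sum_{j=0}^{N-1}O_j\Big\rangle\Big]\ \ge\ \frac{\|M\|_{(Nr)}^2}{16\|M\|_*}\ \ge\ \frac1{16}\Psi_{Nr}(M).
\end{equation}
In particular, the left side is at least $\|M\|_*/16$ when $Nr\ge\varrho$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) The recursion is the randUTV factorization of Martinsson, Quintana-Ort\'i and Heavner \cite{randutv}, applied to $M^T$ without power iterations. Heavner and Martinsson \cite{randnn} use its diagonal blocks to estimate the nuclear norm, with an a posteriori error bound. What we add is the a priori bound \eqref{align}, which needs no spectral gap, oversampling or power iteration.

(ii) For $r=1$ no factorization is needed. With a Gaussian vector $g$, one computes $u=Rg/\|Rg\|$, $v=R^Tu/\|R^Tu\|$, $O=uv^T$ and $R^+=R-(Rv)v^T$.
\end{remark}

\subsection{Low-Rank Muon with Deflation}\label{ss:muon}

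Algorithm~\ref{alg:muon} groups its iterations into \emph{sweeps} of length $N$. It updates the momentum at every iteration and copies it into a buffer at the start of each sweep. Each iteration then extracts one rank-$r$ direction from the buffer. For $N=1$, it is the low-rank Muon of \cite{he} with a fixed rank and constant parameters.

\begin{algorithm}[ht]
\caption{Low-Rank Muon with Deflation}\label{alg:muon}
\begin{algorithmic}[0]
\State \textbf{Input:} $X^0$, rank $r\in\{1,\dots,\varrho\}$, sweep length $N\ge1$, step size $\eta>0$, weight $\theta\in(0,1]$.
\State \textbf{Initialize:} $M^{-1}=0$.
\For{$k=0,1,2,\dots$}
\State Set $M^k=(1-\theta)M^{k-1}+\theta\,G(X^k;\xi^k)$.
\State If $k$ is a multiple of $N$, reset $R^k=M^k$.
\State Call Algorithm~\ref{alg:sketch} on $(R^k,r)$ to obtain $(O^k,R^{k+1})$.
\State Set $X^{k+1}=X^k-\eta O^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our main upper bound is the following. Its proof is in Section~\ref{pf:upper}.

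\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{asp:f} and \ref{asp:noise} hold. Let $\{X^k\}$ be generated by Algorithm~\ref{alg:muon}, let $K$ be a positive multiple of $N$, and draw $\iota$ uniformly from $\{0,N,\dots,K-N\}$. Then
\begin{equation}\label{master}
\E[\Psi_{Nr}(\nabla f(X^\iota))]\le 34\Big(\frac{N\Delta}{\eta K}+L\eta\Big(1+\frac1{N\theta}\Big)+\bar\sigma\theta^{\frac{\alpha-1}{\alpha}}\Big).
\end{equation}
If $Nr\ge\varrho$, the following hold.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2em]
\item Let $\epsilon>0$, $1/\theta=\max\{1,(68\bar\sigma/\epsilon)^{\alpha/(\alpha-1)}\}$ and $\eta=N\sqrt{\Delta/(LK(N+1/\theta))}$. Then $X^\iota$ is an $\epsilon$-SNSP whenever
\[
K\ge 136^2\,\frac{L\Delta}{\epsilon^2}\Big(N+\frac1\theta\Big).
\]
\item Let $\theta=K^{-\alpha/(3\alpha-2)}$ and $\eta=N/\sqrt{K(N+1/\theta)}$, which do not involve $L$, $\Delta$ or $\sigma$. Then
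\[
\E[\|\nabla f(X^\iota)\|_*]\le\frac{34(\Delta+L+\bar\sigma)}{K^{(\alpha-1)/(3\alpha-2)}}+34(\Delta+L)\sqrt{\frac NK}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(i) For $N=\lceil\varrho/r\rceil$ and $\epsilon\le\sqrt{L\Delta}$, part (a) gives the iteration complexity
\begin{equation}\label{rate}
\cO\Big(\frac{L\Delta}{\epsilon^2}\Big[\frac\varrho r+\Big(\frac{\bar\sigma}\epsilon\Big)^{\frac\alpha{\alpha-1}}\Big]\Big).
\end{equation}
Since $q\ge\alpha$, the second term in brackets is at least $\varrho$ when $\epsilon\le\sigma$. The rank then affects only the constant. With $q=\alpha$, rank-one updates attain the optimal full-rank bound of \cite{hubler,zhanglin}.

(ii) The leading term in part (b) has the rate of \cite[Theorem 4]{he}, without condition \eqref{control} and without the factor $\ln K$. The constant there contains a term of order $\varrho^{\alpha/(2(\alpha-1))}$, whereas ours contains $\sqrt\varrho\,\sigma$. Our parameters depend on $K$. Rerunning from $X^0$ with $K=N,2N,4N,\dots$ removes this dependence at the cost of a constant factor.

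(iii) Shorter sweeps suffice for nearly low-rank gradients. Suppose that the top $Nr$ singular values carry three quarters of $\|\nabla f(X^k)\|_*$ at the iterates. Then the left side of \eqref{master} is at least $\frac12\E[\|\nabla f(X^\iota)\|_*]$. For $N=1$, this replaces \eqref{control} by a relative condition on the true gradients that does not tighten over time.

(iv) Algorithm~\ref{alg:muon} stores one more matrix than Muon. The count \eqref{rate} could also be reached by computing a full SVD once per sweep and applying the matrix sign in pieces. Theorem~\ref{thm:sweep} makes this unnecessary, so that every iteration costs $\cO(mnr)$.
\end{remark}

\subsection{A Matching Lower Bound}\label{ss:lower}

A \emph{randomized first-order method} with $K$ queries evaluates $G$ at points $X^0,\dots,X^{K-1}$ and then outputs a point $\hat X$. Each point is a measurable function of a random seed and the earlier responses. The \emph{total rank} of a run is $\sum_{k=1}^{K-1}\rank(X^k-X^{k-1})$. The method sees entire stochastic gradients, may use unlimited computation and memory, and is not restricted in its output. We prove the next theorem in Section~\ref{pf:lower}.

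\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Fix $L,\Delta,\sigma,\alpha,q$ as in Assumptions~\ref{asp:f} and \ref{asp:noise}. Let $0<\epsilon\le c_0\sqrt{L\Delta}$, $\Lambda:=L\Delta/\epsilon^2$, $K\ge1$ and $mn\ge C_0\Lambda\ln(K\Lambda)$. Suppose that, on every pair $(f,G)$ satisfying these assumptions, a randomized first-order method with $K$ queries outputs an $\epsilon$-SNSP and has total rank at most $\bar r$ almost surely. Then
\[
\bar r\ge c_0\,\varrho\,\Lambda\qquad\text{and}\qquad K\ge c_0\Lambda\max\Big\{1,\Big(\frac{c_0\bar\sigma}{\epsilon}\Big)^{\frac\alpha{\alpha-1}}\Big\}.
\]
\end{theorem}

\begin{remark}
(i) For a method with rank-$r$ updates one can take $\bar r=Kr$, so that $K\ge c_0\Lambda\varrho/r$. Hence \eqref{rate} is optimal for every $r$, up to a factor depending only on $\alpha$. Choosing $N=\lceil\max\{\varrho/r,1/\theta\}\rceil$ in Theorem~\ref{thm:upper}(a) keeps the order \eqref{rate} and uses $\cO(\Lambda)$ sweeps. By Theorem~\ref{thm:sweep}(a), the total rank $\cO(\varrho\Lambda)$ is then optimal as well.

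(ii) The theorem also covers adaptive ranks. For example, the safeguarded method of \cite[Theorem 3]{he} takes $\widetilde\cO(\epsilon^{-2})$ iterations with exact gradients. For fixed $L$ and $\Delta$, its average rank must therefore be of order $\varrho$, up to logarithms, on some instance.

(iii) The bound on $\bar r$ is the new part. The proof uses a randomly rotated chain \cite{carmon} and Bernoulli masking \cite{arjevani}, which underlie the known heavy-tailed lower bounds \cite{hubler,liuzhou,zhang20,zhanglin}. A chain alone is not enough, because a rank-one update can have a large inner product with the next hidden direction. We add a gate that reveals a direction only near a subspace of high-rank matrices. Hiding information in a narrow region is an idea that goes back at least to Vavasis \cite{vavasis}.
\end{remark}

\section{Proof of the Main Results}\label{sec:pf}

We begin by listing the classical results that we use.

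\begin{lemma}\label{lem:facts}
Let $A,B\in\R^{m\times n}$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2em]
\item (Weyl, Mirsky \cite{horn}) We have $s_{i+k}(A+B)\le s_i(A)+s_{k+1}(B)$ for $i\ge1$ and $k\ge0$. Moreover, $\sum_i|s_i(A)-s_i(B)|\le\|A-B\|_*$.
\item (Clarkson--McCarthy \cite{bcl}) For $q\in[1,2]$, $\|A+B\|_{S_q}^q+\|A-B\|_{S_q}^q\le2\|A\|_{S_q}^q+2\|B\|_{S_q}^q$.
\item (Dvoretzky--Milman \cite{flm}) Let $(\mathbb V,|\cdot|)$ be a Euclidean space, and let $|\cdot|_1\le|\cdot|$ be a norm with mean $\mu$ on the unit sphere. There is a subspace of dimension at least $\lfloor c\mu^2\dim\mathbb V\rfloor$ on which $|z|_1\ge\mu|z|/2$. Here $c>0$ is an absolute constant.
\item (Spherical caps \cite{ball}) If $u$ is uniform on the unit sphere of $\R^d$ and $\|z\|\le t$, then $\mathbb P(u^Tz\ge1)\le e^{-d/(2t^2)}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of the Main Result in Section \ref{ss:sweep}}\label{pf:sweep}

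The first lemma bounds the weight that one sketch places on the singular directions above a level $h$.

\begin{lemma}\label{lem:one}
Let $R\neq0$ have positive singular values $\lambda_1,\dots,\lambda_k$ and corresponding left singular vectors $u_1,\dots,u_k$. Let $P$ be the orthogonal projector onto the range of $R\Omega$, where $\Omega\in\R^{n\times r}$ is Gaussian. For $0<h\le H$, put $w_i=\min\{\lambda_i/H,1\}^2$ and $\bar w=\sum_iw_i$. Then
\[
\E\Big[\sum_{i:\lambda_i>h}u_i^TPu_i\Big]\ge\frac{r}{r+1+\bar w}\sum_{i:\lambda_i>h}w_i .
\]
\end{lemma}

\begin{proof}
Write $R=U\diag(\lambda)V^T$ and $W=\diag(w)$. The matrix $\Omega'=V^T\Omega$ is Gaussian. Set $Y=H^{-1}\diag(\lambda)\Omega'$ and $Y'=W^{1/2}\Omega'$, and let $P_Y$ and $P_{Y'}$ be the projectors onto their ranges. Then
\[
u_i^TPu_i=(P_Y)_{ii}=\max_{v:\,Yv\ne0}\frac{(Yv)_i^2}{\|Yv\|^2},
\]
and the last identity also holds for $Y'$. The matrices $Y$ and $Y'$ have the same kernel, and $\|Y'v\|\le\|Yv\|$ for all $v$. If $\lambda_i\le h$, their $i$th rows coincide, so $(P_Y)_{ii}\le(P_{Y'})_{ii}$. The two projectors have equal traces, and hence
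\begin{equation}\label{trunc}
\sum_{i:\lambda_i>h}(P_Y)_{ii}\ge\sum_{i:\lambda_i>h}(P_{Y'})_{ii}.
\end{equation}
Let $S=Y'Y'^T$. Since $2t-t^2\le1$ for all $t$, we have $P_{Y'}\succeq2\tau S-\tau^2S^2$ for every $\tau>0$. The columns of $Y'$ are independent $\mathcal N(0,W)$ vectors, so $\E[S]=rW$ and $\E[S^2]=r(r+1)W^2+r\bar wW$. Using $w_i\le1$ and taking $\tau=1/(r+1+\bar w)$, we obtain
\[
\E[(P_{Y'})_{ii}]\ge rw_i\big(2\tau-\tau^2(r+1+\bar w)\big)=\frac{rw_i}{r+1+\bar w}.
\]
Together with \eqref{trunc}, this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sweep}}]
(a) Let $P_j=Q_jQ_j^T$ be the projector from the $j$th call. Then $O_j=\msgn(P_jR_j)$ has rank at most $r$, and $\Pi_j:=O_j^TO_j$ projects onto the row space of $P_jR_j$. The column and row spaces of $O_j$ lie in those of $R_j$. The same is therefore true of $R_{j+1}=R_j(I-\Pi_j)$. Moreover, $P_jR_{j+1}=0$ and $R_{j+1}\Pi_j=0$. It follows that the $O_j$ have mutually orthogonal column spaces and mutually orthogonal row spaces. Their nonzero singular values all equal one, which proves (a).

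(b) By this orthogonality, $R_j=M(I-\Pi_0-\dots-\Pi_{j-1})$. Writing $s_i=s_i(M)$ and using Lemma~\ref{lem:facts}(a), we get
\begin{equation}\label{interlace}
s_{i+jr}\le s_i(R_j)\le s_i .
\end{equation}
We also get $\langle M,O_j\rangle=\langle R_j,O_j\rangle=\|P_jR_j\|_*$. For $h>0$, let $\mu_j(h)=\sum_{i:s_i(R_j)>h}u_i^TP_ju_i\ge0$, where the $u_i$ are the left singular vectors of $R_j$. Then
\begin{equation}\label{layer}
\langle M,O_j\rangle\ge\langle P_jR_j,\msgn(R_j)\rangle=\sum_is_i(R_j)\,u_i^TP_ju_i=\int_0^\infty\mu_j(h)\,dh .
\end{equation}
Put $\kappa=4\|M\|_*/\|M\|_{(Nr)}\ge4$, and define
\[
A(h)=\sum_{i\le Nr}\frac{\min\{s_i,\kappa h\}^2}{(\kappa h)^2},\qquad B(h)=\sum_i\frac{\min\{s_i,h\}^2}{(\kappa h)^2}.
\]
We claim that, for every $h>0$,
\begin{equation}\label{count}
\sum_{j=0}^{N-1}\E[\mu_j(h)]\ge\frac{A(h)-2B(h)}4 .
\end{equation}
Fix $h$ and put $y=A-B$. We may assume $y>B$, since otherwise the right side is not positive. Consider any $j$ with $jr<y$. Then $j<N$, because $y\le Nr$. Apply Lemma~\ref{lem:one} conditionally on $R_j$, with $H=\kappa h$. The lower bound in \eqref{interlace} gives $\bar w\ge A-jr>0$. The upper bound gives $\sum_{i:\lambda_i\le h}w_i\le B$. Since $t\mapsto(t-B)/(r+1+t)$ is increasing and $A<2y$,
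\[
\E[\mu_j(h)\mid R_j]\ge\frac{r(\bar w-B)}{r+1+\bar w}\ge\frac{r(y-jr)}{r+1+A}\ge\frac{r(y-jr)}{2(r+y)} .
\]
If $y'\in[0,r)$ is the remainder of $y$ modulo $r$, then
\[
r\sum_{j\ge0}(y-jr)_+=\frac{y(y+r)+y'(r-y')}2\ge\frac{y(y+r)}2 .
\]
Hence the left side of \eqref{count} is at least $y/4$, which proves the claim.

Finally, $\int_0^\infty\min\{s,h\}^2h^{-2}\,dh=2s$ for all $s\ge0$. Thus $\int_0^\infty A=2\|M\|_{(Nr)}/\kappa$ and $\int_0^\infty B=2\|M\|_*/\kappa^2$. Integrating \eqref{count} and using \eqref{layer}, we conclude that
\[
\E\Big[\Big\langle M,\sum_{j=0}^{N-1}O_j\Big\rangle\Big]\ge\frac{\|M\|_{(Nr)}}{2\kappa}-\frac{\|M\|_*}{\kappa^2}=\frac{\|M\|_{(Nr)}^2}{16\|M\|_*}.
\]
The second inequality in \eqref{align} follows from $a^2/b\ge2a-b$ for $b>0$.
\end{proof}

\subsection{Proof of the Main Result in Section \ref{ss:muon}}\label{pf:upper}

Throughout this subsection, $T:=K/N$ and $\lambda:=1+1/(N\theta)$. We first bound the momentum error at the start of each sweep. The decomposition follows \cite{cutkosky,liuzhou}, and the use of Schatten norms follows \cite{hubler}. The additional point is that a whole sweep moves the iterate by at most $\eta$ in the spectral norm.

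\begin{lemma}\label{lem:mom}
Under the hypotheses of Theorem~\ref{thm:upper}, the errors $e_t:=\E[\|M^{tN}-\nabla f(X^{tN})\|_*]$ satisfy
\[
\frac1T\sum_{t=0}^{T-1}e_t\le2\bar\sigma\theta^{\frac{\alpha-1}\alpha}+\frac32L\eta\lambda+\frac\Delta{\eta T}.
\]
\end{lemma}

\begin{proof}
Let $k=tN$, $w_l=\theta(1-\theta)^l$ and $\zeta^i=G(X^i;\xi^i)-\nabla f(X^i)$. Set $X^i=X^0$ for $i<0$. Unrolling the momentum gives
\begin{equation}\label{unroll}
M^k-\nabla f(X^k)=\sum_{l=0}^kw_l\zeta^{k-l}+\sum_{l=0}^\infty w_l\big(\nabla f(X^{k-l})-\nabla f(X^k)\big)-(1-\theta)^{k+1}\nabla f(X^0).
\end{equation}
We bound the three terms in turn.

Since $\alpha\le q$, Lemma~\ref{lem:facts}(b) and the concavity of $t\mapsto t^{\alpha/q}$ yield
\[
\tfrac12\big(\|A+B\|_{S_q}^\alpha+\|A-B\|_{S_q}^\alpha\big)\le\big(\|A\|_{S_q}^q+\|B\|_{S_q}^q\big)^{\alpha/q}\le\|A\|_{S_q}^\alpha+\|B\|_{S_q}^\alpha .
\]
If $A$ is fixed and $\E[B]=0$, Jensen's inequality gives $\E[\|A-B\|_{S_q}^\alpha]\ge\|A\|_{S_q}^\alpha$. Therefore $\E[\|A+B\|_{S_q}^\alpha]\le\|A\|_{S_q}^\alpha+2\E[\|B\|_{S_q}^\alpha]$. We apply this conditionally to each martingale difference $\zeta^i$. Since $\|\cdot\|_*\le\varrho^{1-1/q}\|\cdot\|_{S_q}$ and $\sum_lw_l^\alpha\le\theta^{\alpha-1}$, the first term of \eqref{unroll} has expected nuclear norm at most $2\bar\sigma\theta^{(\alpha-1)/\alpha}$.

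The steps from $X^{k-l}$ to $X^k$ belong to at most $\lceil l/N\rceil$ sweeps. By Theorem~\ref{thm:sweep}(a), $\|X^{k-l}-X^k\|\le\eta(1+l/N)$. As $\sum_llw_l\le1/\theta$, the second term has nuclear norm at most $L\eta\lambda$.

For the third term, note that $\sum_{t\ge0}(1-\theta)^{tN+1}\le1+N^{-1}\sum_{l\ge0}(1-\theta)^l=\lambda$. The average of its nuclear norm over $t<T$ is thus at most
\[
\sqrt{2L\Delta}\,\min\Big\{1,\frac\lambda T\Big\}\le\sqrt{\frac{2L\Delta\lambda}T}\le\frac\Delta{\eta T}+\frac{L\eta\lambda}2 .
\]
Adding the three bounds completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $k=tN$ and $S=O^k+\dots+O^{k+N-1}$, so that $X^{k+N}=X^k-\eta S$. By Theorem~\ref{thm:sweep}(a), $\|S\|\le1$. Hence \eqref{descent} gives
\[
f(X^{k+N})\le f(X^k)-\eta\langle M^k,S\rangle+\eta\|M^k-\nabla f(X^k)\|_*+\tfrac12L\eta^2 .
\]
The matrix $S$ depends only on $M^k$ and on fresh sketches. Theorem~\ref{thm:sweep}(b) and Lemma~\ref{lem:facts}(a) therefore imply
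\[
16\,\E[\langle M^k,S\rangle]\ge\E[\Psi_{Nr}(M^k)]\ge\E[\Psi_{Nr}(\nabla f(X^k))]-e_t ,
\]
where the case $M^k=0$ is trivial. Summing over $t<T$ and using Lemma~\ref{lem:mom}, we obtain
\[
\E[\Psi_{Nr}(\nabla f(X^\iota))]\le\frac{16\Delta}{\eta T}+8L\eta+\frac{17}T\sum_{t=0}^{T-1}e_t\le34\Big(\frac\Delta{\eta T}+L\eta\lambda+\bar\sigma\theta^{\frac{\alpha-1}\alpha}\Big),
\]
which is \eqref{master}. If $Nr\ge\varrho$, the left side equals $\E[\|\nabla f(X^\iota)\|_*]$.

In case (a), each of the first two terms in parentheses equals $\sqrt{L\Delta(N+1/\theta)/K}\le\epsilon/136$, and the third is at most $\epsilon/68$. In case (b), the first two terms add up to $(\Delta+L)\sqrt{(N+1/\theta)/K}$. The claim then follows from $(\theta K)^{-1/2}=\theta^{(\alpha-1)/\alpha}=K^{-(\alpha-1)/(3\alpha-2)}$.
\end{proof}

\subsection{Proof of the Main Result in Section \ref{ss:lower}}\label{pf:lower}

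After transposing if necessary, we may assume $m\le n$. The dimension condition ensures $n\ge2$. Let $n'=\lfloor n/2\rfloor$ and $\nu=\min\{m,n'\}$, so that $\nu\ge\varrho/3$ and $\nu n'\ge mn/9$. For matrices with $\nu$ rows, define
\[
(A,B)=\frac{\langle A,B\rangle}\nu,\qquad|A|=\frac{\|A\|_F}{\sqrt\nu},\qquad|A|_1=\frac{\|A\|_*}\nu .
\]
Then $|A|_1\le|A|\le\|A\|$. We write $D$ for the gradient with respect to $(\cdot,\cdot)$, and $C$ for absolute constants. We call a function \emph{regular} if its values, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. Products of regular functions are regular. We will also use the fact that a nonnegative differentiable function has zero gradient wherever it vanishes.

The hard instance has three ingredients: a subspace, a chain and a gate.

\begin{lemma}\label{lem:sub}
There are an absolute constant $c_1>0$ and a subspace $\cE\subset\R^{\nu\times n'}$ of dimension $d\ge\lfloor c_1mn\rfloor$ such that $|z|_1\ge|z|/4$ for all $z\in\cE$.
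\end{lemma}

\begin{proof}
A Gaussian $\Omega\in\R^{\nu\times n'}$ has $\E[\|\Omega\|_F^2]=\nu n'$ and $\E[\|\Omega\|_{S_4}^4]=\nu n'(\nu+n'+1)\le3\nu n'^2$. H\"older's inequality gives $\E[\|\Omega\|_F^2]^3\le\E[\|\Omega\|_*]^2\,\E[\|\Omega\|_{S_4}^4]$, so $\E[|\Omega|_1]\ge\sqrt{n'/3}$. Also $\E[|\Omega|]\le\sqrt{n'}$. The mean of $|\cdot|_1$ on the unit sphere is the ratio of these expectations, and is thus at least $1/\sqrt3$. Now apply Lemma~\ref{lem:facts}(c).
\end{proof}

\paragraph{The chain.} Fix three $C^\infty$ functions on $\R$ with the following properties.
\begin{itemize}[leftmargin=1.8em]
\item $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[4,\infty)$.
\item $\phi\ge0$ vanishes outside $(-2,3)$, is nondecreasing on $(-\infty,2]$, and has $\phi'\ge1$ on $[-1,2]$.
\item $\omega$ is nondecreasing, vanishes on $(-\infty,1]$, is constant on $[6,\infty)$, and has $\omega'+\phi'\ge1$ on $[2,5]$.
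\end{itemize}
Let $T\ge2$ be an integer, and let $u_1,\dots,u_T\in\cE$ be orthonormal for $(\cdot,\cdot)$. For $z\in\cE$, put $x_j=(u_j,z)$ and
\[
S_j(z)=\sum_{i<j}(5-x_i)_+^2,\qquad V(z)=\sum_{j=1}^T\omega(x_j),\qquad B(z)=\sum_{j=1}^T\psi(S_j(z))\,\phi(x_j).
\]
The gradient of $S_j$ is $2$-Lipschitz and $|DS_j|^2=4S_j$. Since $\psi$ vanishes beyond $4$, each $\psi(S_j)$ is regular, and so is each summand of $B$. The $j$th summand is nonzero only if $x_j<3$ and $x_i>3$ for all $i<j$. Hence at most one summand has a nonzero value or gradient at any point. Comparing two points involves at most two summands, so $B$ is regular. Furthermore, $0\le V\le CT$, $|DV|\le C\sqrt T$, and $DV$ is $C$-Lipschitz.

We can therefore choose an absolute constant $C_1$ such that $\rho:=C_1\sqrt T$ satisfies $\rho/10\ge1+\sup|D(V+B)|$. Define
\[
\chi(z)=\psi(|z|^2/\rho^2),\qquad a(z)=\tfrac1{20}|z|^2-\chi(z)V(z),\qquad b(z)=\chi(z)B(z).
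\]
We have $|D\chi|\le C/\rho$, and $D\chi$ is $(C/\rho^2)$-Lipschitz. Thus $b\ge0$ is regular, and $Da$ is Lipschitz with constant $C(1+\sqrt T/\rho+T/\rho^2)\le C$.

\begin{lemma}\label{lem:chain}
If $|z|>\rho$ or $x_T<5$, then $|D(a-b)(z)|\ge1/10$.
\end{lemma}

\begin{proof}
Suppose first that $|z|>\rho$. Since $V+B\ge0$ and $\chi$ is radially nonincreasing, the derivative of $a-b$ along $z/|z|$ is at least $|z|/10-|D(V+B)|\ge1$.

Now suppose that $|z|\le\rho$, so that $\chi(z)=1$ and $D\chi(z)=0$. Let $j$ be the first index with $x_j<5$, and differentiate $B$ along $u_j$. The summands with index below $j$ do not depend on $x_j$. The $j$th summand has derivative $\phi'(x_j)$, because $S_j=0$. A summand with index $l>j$ has derivative $-2\psi'(S_l)(5-x_j)\phi(x_l)\ge0$. Hence
\[
(D(a-b)(z),u_j)\le x_j/10-\omega'(x_j)-\phi'(x_j).
\]
This is at most $-1/2$ if $-1\le x_j<5$, and at most $-1/10$ if $x_j<-1$.
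\end{proof}

\paragraph{The gate.} For $t\in\{1,2\}$ and $E\in\R^{\nu\times n'}$, let
\[
H_t(E)=\frac12|E|^2-\frac12\min_{\|Y\|\le t}|E-Y|^2=\frac1\nu\sum_{i=1}^\nu\int_0^{s_i(E)}\min\{s,t\}\,ds .
\]
The gradient $DH_t(E)$ is the projection of $E$ onto $\{Y:\|Y\|\le t\}$. It is $1$-Lipschitz in $E$, and it is obtained by replacing each $s_i(E)$ with $\min\{s_i(E),t\}$. Set
\[
\Gamma(E)=2H_1(E)-H_2(E)=\frac1\nu\sum_{i=1}^\nu g(s_i(E)),\qquad g(s)=\int_0^s\big(2\min\{t,1\}-\min\{t,2\}\big)\,dt .
\]
Then
\begin{equation}\label{gprop}
0\le g'(s)\le1,\qquad\tfrac12\min\{s,1\}^2\le g(s)\le\min\{s,1\},
\end{equation}
and $\Gamma$ is regular. Let $\beta=2^{-17}$. For $Z,W\in\R^{\nu\times n'}$, write $z$ for the orthogonal projection of $Z$ onto $\cE$, and write $E=W-z$. Define
\[
\Phi(Z,W)=\psi(\Gamma(E)/\beta)\,b(z),\qquad F(Z,W)=H_1(E)+a(z)-\Phi(Z,W).
\]
We regard $(Z,W)$ as a $\nu\times2n'$ matrix. Part (b) of the next lemma says that $F$ has no nearly stationary point before the end of the chain. Part (c) says that distant points at which the gate is nonzero differ by a matrix of high rank.

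\begin{lemma}\label{lem:hard}
There is an absolute constant $\ell\ge1$ such that the following hold.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2em]
\item $DF$ is $\ell$-Lipschitz for $|\cdot|$, $|D\Phi|\le\ell$, and $F(0)-\inf F\le\ell T$.
\item If $|z|>\rho$ or $x_T<5$, then $|DF(Z,W)|_1\ge\beta$.
\item If two points $(Z,W)$ and $(Z',W')$ satisfy $\Gamma(E)<4\beta$, $\Gamma(E')<4\beta$ and $|z-z'|\ge2$, then $\rank(W-W')\ge\nu/128$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $(Z,W)\mapsto(z,E)$ is linear with norm at most $2$. Hence $\Phi$ is regular and $DF$ is $C$-Lipschitz. Also $F(0)\le0$ and $F\ge-CT$.

(b) A submatrix has no larger nuclear norm, so it suffices to bound one block of $DF$. We have $D_WF=DH_1(E)+\tau D\Gamma(E)$, where $\tau=-\psi'(\Gamma(E)/\beta)\,b(z)/\beta\ge0$. Both terms have the singular vectors of $E$. The singular values of $D_WF$ are therefore $\min\{s_i(E),1\}+\tau g'(s_i(E))$, and \eqref{gprop} gives $|D_WF|_1\ge\Gamma(E)$. This settles the case $\Gamma(E)>\beta$.

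If $\Gamma(E)\le\beta$, then $\psi=1$ and $\psi'=0$ at $\Gamma(E)/\beta$. Thus $D_ZF$ equals $D(a-b)(z)$ minus the projection of $DH_1(E)$ onto $\cE$. In particular, $D_ZF\in\cE$. By \eqref{gprop}, $|DH_1(E)|\le\sqrt{2\Gamma(E)}\le2^{-8}$. Lemmas~\ref{lem:sub} and \ref{lem:chain} now give $|D_ZF|_1\ge\frac14(\frac1{10}-2^{-8})\ge\beta$.

(c) Since $g(1/8)=1/128$, each of $E$ and $E'$ has fewer than $512\beta\nu=\nu/256$ singular values above $1/8$. Hence $A:=z-z'=(W-W')-E+E'$ is the sum of a matrix of rank $k\le\rank(W-W')+\nu/128$ and a matrix of spectral norm at most $1/4$. Lemma~\ref{lem:facts}(a) gives $s_{k+1}(A)\le1/4$. Using Lemma~\ref{lem:sub}, the Cauchy--Schwarz inequality and $|A|\ge2$, we find
\[
\frac{|A|}4\le|A|_1\le\sqrt{\frac k\nu}\,|A|+\frac14\le\Big(\sqrt{\frac k\nu}+\frac18\Big)|A| .
\]
Therefore $k\ge\nu/64$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
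\emph{Step 1: the instance.} Set
\[
\gamma=\frac{2\ell\epsilon}{\beta L},\qquad T=\Big\lfloor\frac{\beta^2\Lambda}{4\ell^2}\Big\rfloor,\qquad\frac1p=\max\Big\{1,\Big(\frac{\nu^{1-1/q}\sigma}{2L\gamma}\Big)^{\frac\alpha{\alpha-1}}\Big\}.
\]
For small $c_0$ we have $T\ge2$ and $\beta^2\Lambda/(8\ell^2)\le T\le\Lambda$. For large $C_0$, the dimension condition and Lemma~\ref{lem:sub} give
\begin{equation}\label{dim}
d\ge T+8\rho^2\ln(8(K+1)T).
\end{equation}
Given $X$, let $(Z,W)$ be the upper left $\nu\times2n'$ block of $(X-X^0)/\gamma$. With $\xi\sim\mathrm{Bernoulli}(p)$, define
\[
f(X)=\frac{L\gamma^2}\ell F(Z,W),\qquad G(X;\xi)=\nabla_X\Big[\frac{L\gamma^2}\ell\Big(H_1(E)+a(z)-\frac\xi p\,\Phi(Z,W)\Big)\Big].
\]
The gradient $\nabla f$ is the matrix $L\gamma\,DF/(\ell\nu)$, padded with zeros. By Lemma~\ref{lem:hard}(a) and $|\cdot|_1\le|\cdot|\le\|\cdot\|$, the function $f$ satisfies Assumption~\ref{asp:f}(b). It also satisfies $f(X^0)-\inf f\le L\gamma^2T\le\Delta$. The estimator $G$ is unbiased, and
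\[
\|G(X;\xi)-\nabla f(X)\|_{S_q}\le\nu^{1/q-1/2}\|G(X;\xi)-\nabla f(X)\|_F\le|\xi/p-1|\,L\gamma\,\nu^{1/q-1}.
\]
The moment $\E[|\xi/p-1|^\alpha]$ is zero if $p=1$, and is at most $2p^{1-\alpha}$ otherwise. So Assumption~\ref{asp:noise} holds by the choice of $p$. Finally, Lemma~\ref{lem:hard}(b) shows that
\begin{equation}\label{large}
\|\nabla f(X)\|_*\ge2\epsilon\qquad\text{whenever }|z|>\rho\text{ or }x_T<5 .
\end{equation}
We draw $(u_1,\dots,u_T)$ uniformly among the orthonormal $T$-tuples in $\cE$, independently of the seed and the samples.

\emph{Step 2: an auxiliary run.} For $0\le j\le T$, define $G_j$ in the same way as $G$, but with the sums $V$ and $B$ restricted to indices at most $j$. Then $G_j$ depends on the tuple only through $u_1,\dots,u_j$, and $G_T=G$. We run the method against an oracle that keeps a counter, starting from $j_0=0$. Call the $k$th query \emph{open} if
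\[
j_k<T,\qquad\xi^k=1,\qquad|z^k|<2\rho,\qquad\Gamma(E^k)<4\beta,\qquad x_i^k>3\ \text{ for all }i\le j_k .
\]
Set $j_{k+1}=j_k+1$ if the query is open, and $j_{k+1}=j_k$ otherwise. The response is $G_{j_{k+1}}(X^k;\xi^k)$. We denote the output of this run by $X^K$. Let $\mathcal A$ be the event that
\[
x_l^k<1\qquad\text{for all }0\le k\le K\text{ with }|z^k|<2\rho\text{ and all }l>j_k .
\]
By induction on $k$, the event $\{j_k=j\}$, and on this event the history up to $X^k$, are determined by the seed, the samples and $u_1,\dots,u_j$. Given these, each $u_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Lemma~\ref{lem:facts}(d), a union bound and \eqref{dim} give
\[
\mathbb P(\mathcal A^c)\le(K+1)T\,e^{-(d-T)/(8\rho^2)}\le1/8 .
\]

\emph{Step 3: on $\mathcal A$, the auxiliary run is the true run.} It suffices to show that each response equals $G(X^k;\xi^k)$. Write $j=j_k$, and assume $j<T$, since otherwise there is nothing to prove. If $|z^k|\ge2\rho$, then $\chi$ and $D\chi$ vanish at $z^k$, so all the $G_i$ agree there. Otherwise, $x_l^k<1$ for all $l>j$. The summands of $V$ with index above $j$, and those of $B$ with index above $j+1$, then vanish near $z^k$. The only remaining term is a constant multiple of
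\[
\xi^k\,\psi(\Gamma(E)/\beta)\,\chi(z)\,\psi(S_{j+1}(z))\,\phi(x_{j+1}).
\]
If the query is open, this term is included in the response. If not, one of its nonnegative factors vanishes at the query point, and hence so does its gradient.

\emph{Step 4: counting open queries.} Suppose that $\mathcal A$ occurs, and let $k<k'$ index the $j$th and $(j+1)$st open queries. Then $x_j^k<1$ and $x_j^{k'}>3$, so $|z^k-z^{k'}|\ge2$. Lemma~\ref{lem:hard}(c) gives $\rank(X^{k'}-X^k)\ge\nu/128$. Rank is subadditive, so $(j_K-1)\nu/128\le\bar r$ almost surely on $\mathcal A$. Moreover, every open query has $\xi^k=1$. Markov's inequality thus gives $\mathbb P(j_K=T)\le Kp/T$.

Assume now that $\bar r<(T-1)\nu/128$ or $K\le T/(4p)$. In either case, the event $\mathcal A\cap\{j_K<T\}$ has probability at least $5/8$. On this event, the true output is $X^K$, and it has $|z^K|\ge2\rho$ or $x_T^K<1$. By \eqref{large}, $\E[\|\nabla f(\hat X)\|_*]\ge\frac58\cdot2\epsilon>\epsilon$. The same strict inequality then holds for some fixed tuple $(u_1,\dots,u_T)$, which contradicts the hypothesis.

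Hence $\bar r\ge(T-1)\nu/128$ and $K>T/(4p)$. Since $\nu\ge\varrho/3$ and $T-1\ge\beta^2\Lambda/(16\ell^2)$, both claims follow for a sufficiently small absolute constant $c_0$.
\end{proof}

\end{document}
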